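# Nonparametric Regression with Two Nonclassical Measurements Whose Errors Have a Cusp at Zero

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric regression when the regressor is measured twice and both errors depend on its true value in an unknown way. The errors must be uninformative about the conditional mean of the outcome. Suppose that each individual draws two independent errors from an individual-specific distribution that is smooth away from zero. A continuous regression function is then identified, at a point near which it is not constant, if and only if the joint distribution of the measurements is singular on the diagonal at that point. No completeness, monotonicity or nonvanishing characteristic function is needed. Under polynomial decay conditions on the characteristic function of the errors, which allow them to be dependent and differently distributed, we give a closed-form estimator. It attains the pointwise minimax rate for every degree of Hölder smoothness and every decay exponent except one boundary value. For Lipschitz regression functions, this worst-case rate is the same as with classical errors of known distribution. Under further moment and nondegeneracy conditions, we obtain feasible confidence intervals and a bandwidth rule that is optimal up to logarithms. Smooth errors, such as normal errors with variance bounded away from zero, are not covered.

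**Keywords:** Nonclassical measurement error, Repeated measurements, Identification, Minimax rate.

**JEL codes:** C14, C21

# 1 Introduction

## 1.1 Motivation

Schennach (2004) showed that a regression function $g(x^*)=E[y|x^*]$ can be estimated from two measurements

$$x=x^*+\Delta x,\qquad z=x^*+\Delta z$$

whose error distributions are unknown. One error may be heteroskedastic, but the other must be independent of $x^*$. Independence makes the problem a convolution. It is also assumed in the related work of Li & Vuong (1998), Delaigle, Hall & Meister (2008), Comte & Kappus (2015) and Capitao-Miniconi, Gassiat & Lehéricy (2024).

Repeated measurements usually come from the same instrument, so if one error depends on the truth, both do. Validation studies of earnings find such dependence. They also find errors sharply concentrated at zero (Bound & Krueger (1991), Bollinger (1998)). We show that the second feature can overcome the first.

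The leading general result for errors that depend on $x^*$ is that of Hu & Schennach (2008). It requires $y$, $x$ and $z$ to be independent given $x^*$, two completeness conditions, and a different conditional distribution of $y$ at every value of $x^*$. The last requirement fails for a U-shaped regression with an independent disturbance. Hu & Sasaki (2017) identify latent distributions from two measurements generated by mutually independent unobservables, under further restrictions. Evdokimov & Zeleneev (2024) dispense with completeness and recover $g$ up to a remainder that vanishes as the errors become small. Exactly normal errors can be handled by the unbiased estimators of Stefanski, Novick & Devanarayan (2005).

Here the errors have fixed size and unknown form, and $g$ has arbitrary shape. There are three contributions.

1. **Identification.** For replicates whose individual-specific error distribution is smooth away from zero, Theorem 1 gives a condition on observables that identifies $g$. The condition is also necessary wherever $g$ is not locally constant.
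2. **Optimal estimation.** Under Assumptions 4–6, which quantify the cusp and impose no independence on the errors, Theorems 2 and 3 give the minimax rate. Schennach asked how much precision is lost by relaxing distributional assumptions. In the worst case over our class, no rate is lost if $g$ has at most one derivative. The same holds up to two derivatives if the errors are symmetric and their distribution and the density of $x^*$ satisfy a Lipschitz condition.
3. **Implementation.** Under additional nondegeneracy and moment conditions, Theorems 4 and 5 justify the usual robust standard errors and give a data-driven choice of bandwidths.

Our model and Schennach's are not nested. Hers permits smooth errors, a drift in one measurement, and correlation between the regression disturbance and one error. Ours does not. Proofs are collected in the Appendix.

## 1.2 Background

Let $u=(x+z)/2$ and $w=x-z$, and let $f$ be the density of $x^*$. It is tempting to regress $y$ on $u$ among individuals whose reports nearly agree. This is generally inconsistent, because two large errors can agree by chance.

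Suppose, for illustration, that given $x^*=t$ the errors are independent Laplace variables with scale $\sigma(t)$, where $f$, $g$ and $\sigma$ are smooth. Since $|x-t|+|z-t|=\max\{|w|,2|u-t|\}$, the density of $(u,w)$ is

$$\int\frac{f(t)}{4\sigma(t)^2}e^{-\max\{|w|,2|u-t|\}/\sigma(t)}dt=p_0(u)+p_2(u)w^2+\frac{f(u)}{12\,\sigma(u)^4}|w|^3+O(w^4).$$

The leading term mixes all values of $x^*$. The nonsmooth term $|w|^3$ comes only from individuals with $x^*=u$. Weighting the density by $y$ multiplies the coefficient of this term by $g(u)$. The ratio of the two coefficients is therefore $g(u)$, whatever $f$ and $\sigma$ may be.

We extract the nonsmooth term with a kernel in $w$ whose Fourier transform vanishes near the origin. This filters out chance agreement, and the form of the singularity need not be known.

Several ingredients have precedents. Black, Berger & Scott (2000) use agreeing reports of a binary regressor to tighten bounds. Kapteyn & Ypma (2007) treat reports that agree as correct. Delaigle & Meister (2008) use sums and differences of replicates when errors are individual-specific but symmetric and independent of $x^*$. Locating singularities through localized Fourier transforms is standard in analysis (Hörmander (1983), Chapter 8). Our lower bounds use Le Cam's two-point method, and our bandwidth rule adapts that of Lepski (1990). We are not aware of an earlier use of the diagonal singularity of a continuous density to identify a regression function.

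# 2 Estimation Procedure

We wish to recover $g(t_0)$, where $t_0$ is an interior point of the support of the scalar $x^*$. The following assumption is maintained throughout.

**Assumption 1** The observations $(y_j,x_j,z_j)$, $j=1,\dots,n$, are iid, $E|y|<\infty$, and $E[y|x^*,x,z]=g(x^*)$ with $g$ continuous.

The next two assumptions are used only in Theorem 1.

**Assumption 2** There is a random probability measure $Q$ such that, given $(x^*,Q)$, the measurements $x$ and $z$ are independent with distribution $Q$.

Thus every individual has a personal reporting distribution, arbitrarily related to $x^*$. The errors may be biased, and they may be dependent given $x^*$ alone.

A *cutoff* is a real, infinitely differentiable function with compact support. Fix $m\in\mathbb R$. For a cutoff $\chi$, define the Sobolev norm

$$\|\chi Q\|_m^2=\int(1+\zeta^2)^m\left|\int\chi(a)e^{i\zeta a}Q(da)\right|^2d\zeta .$$

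**Assumption 3** For every cutoff $\chi$ and every $\delta>0$,

$$E\left[(1+|g(x^*)|)\,\|\chi Q\|_m^2\;1\{\operatorname{dist}(x^*,\operatorname{supp}\chi)>\delta\}\right]<\infty .$$

This is an exclusion restriction: the reporting distribution may be rough only at the truth. For an integer $m\ge0$, it holds if, outside each neighborhood of zero, the individual error distributions have densities whose derivatives up to order $m$ are uniformly bounded.

For $a=1,y$, define the observable moments

$$M_a(\chi,T)=\int_{-T}^{T}(1+\zeta^2)^m\,E\left[a\,\chi(x)\chi(z)e^{i\zeta(x-z)}\right]d\zeta .$$

We call the distribution of $(x,z)$ *singular on the diagonal at $t_0$* if

$$\lim_{T\to\infty}M_1(\chi,T)=\infty\quad\text{for every cutoff }\chi\text{ with }\chi(t_0)\neq0. \tag{1}$$

**Theorem 1** *Let Assumptions 1–3 hold.*

*(i) If (1) holds, then for every cutoff with $\chi(t_0)\ne0$,*

$$\limsup_{T\to\infty}\left|\frac{M_y(\chi,T)}{M_1(\chi,T)}-g(t_0)\right|\le\sup_{t\in\operatorname{supp}\chi}|g(t)-g(t_0)|.$$

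*Shrinking the support of $\chi$ therefore identifies $g(t_0)$.*

*(ii) If (1) fails, then for every $t_1$ close enough to $t_0$ there is an observationally equivalent model, satisfying Assumptions 1–3, whose regression function equals $g(t_1)$ at $t_0$. Hence $g(t_0)$ is not identified if $g$ is nonconstant on every neighborhood of $t_0$.*

Condition (1) holds if, in every neighborhood of $t_0$, a positive fraction of individuals have a distribution $Q$ that is not locally of Sobolev class $m$ at $x^*$. For example, with $m=2$, Assumption 3 and condition (1) hold for Laplace errors with a completely arbitrary individual scale.

The distribution of $x^*$ need not be identified. Let $g$ be even and $y-g(x^*)$ independent of everything else. Let half the population have Laplace errors and half standard normal errors. Replacing $x^*$ by $-x^*$ in the second half, with $Q$ unchanged, preserves the assumptions and the observables. Thus $g$ can be identified in models where deconvolution is impossible.

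The estimator is a smoothed sample version of the ratio in Theorem 1. It uses two kernels,

$$K(a)=\int\kappa(\xi)e^{i\xi a}d\xi,\qquad L(a)=\int\lambda(\zeta)e^{i\zeta a}d\zeta ,$$

where $\kappa$ and $\lambda$ are even cutoffs. The support of $\kappa$ lies in $[-1,1]$, with $K\ge0$ and $K(0)>0$. (Convolving a nonnegative even cutoff on $[-1/2,1/2]$ with itself gives such a $\kappa$.) The function $\lambda$ is a probability density supported in $\{1\le|\zeta|\le2\}$.

**Definition 1** For bandwidths $h\le H$ and an integer $p\ge0$, let

$$U_j=\frac{u_j-t_0}{H},\qquad R_j=(1,U_j,\dots,U_j^p)',\qquad W_j=K(U_j)\,L(w_j/h),$$

$$\hat\Gamma=\frac1n\sum_jW_jR_jR_j',\qquad\hat\alpha=\hat\Gamma^{-1}\frac1n\sum_jW_jR_jy_j .$$

The estimator is $\hat g=\iota'\hat\alpha$, where $\iota=(1,0,\dots,0)'$. We set $\hat g=0$ if $\hat\Gamma$ is singular.

This is a local polynomial regression of $y$ on the average report, with an extra signed weight that depends on the difference between the reports.

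# 3 Asymptotic Properties

From now on Assumptions 2 and 3 are dropped. Fix a smoothness $s>0$ and let $\ell=\lceil s\rceil-1$, $J=\lceil s\rceil+2$ and $p\ge\ell$.

## 3.1 Linearization

Let $\bar g$ be the Taylor polynomial of $g$ of degree $\ell$ at $t_0$. Write $\bar g(u_j)=R_j'\alpha$, so that $\iota'\alpha=g(t_0)$. With $e_j=y_j-\bar g(u_j)$, we have exactly

$$\hat\alpha-\alpha=\hat\Gamma^{-1}\hat S,\qquad\hat S=\frac1n\sum_jW_jR_je_j . \tag{2}$$

The analysis reduces to bounding $\Gamma=E\hat\Gamma$, the mean of $\hat S$, and the moments of $W$.

## 3.2 Regularity Conditions

Fix $C\ge1$ and a cusp order $B\ge0$ with $B\neq1$. (At $B=1$ the density of $w$ has a logarithmic peak, a case we do not treat.) Let

$$\beta=\min\{B,1\},\qquad\gamma=2B-\beta=\max\{B,2B-1\}.$$

We write $a\preceq b$ if $a$ is at most $b$ times a constant depending only on $C,B,s,p,K,L$. We write $a\asymp b$ if $a\preceq b\preceq a$.

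**Assumption 4** The regressor has a density $f\le C$, with $f\ge1/C$ on $I_0=[t_0-1/C,\,t_0+1/C]$. Moreover $|g^{(k)}(t_0)|\le C$ for $k\le\ell$, and $|g^{(\ell)}(t)-g^{(\ell)}(t')|\le C|t-t'|^{s-\ell}$ for all $t,t'$.

Let $\eta=(\Delta x+\Delta z)/2$ and $\Psi_t(\nu,\zeta)=E[e^{i\nu\eta+i\zeta w}\,|\,x^*=t]$.

**Assumption 5** For all $t$ and $|\zeta|\ge C$, the function $\Psi_t(\cdot,\zeta)$ is $J$ times continuously differentiable on $|\nu|\le|\zeta|$, and there

$$|\partial_\nu^k\Psi_t(\nu,\zeta)|\le C|\zeta|^{-B-k},\qquad k=0,\dots,J. \tag{3}$$

For $t\in I_0$ and $|\zeta|\ge C$,

$$\operatorname{Re}\Psi_t(0,\zeta)\ge|\zeta|^{-B}/C. \tag{4}$$

Condition (4) says that the difference of the errors has a peak of order $B$ at zero. Differentiating in $\nu$ corresponds to multiplying by $\eta$, so (3) says that the peak is produced by small errors. These are conditional, bivariate forms of the ordinary smoothness conditions used by Fan & Truong (1993). Neither $f(t)$ nor $\Psi_t$ needs to be continuous in $t$.

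**Assumption 6** $E[y^4|x,z]\le C$, and $P(u\in I,\,w\in I')\le C|I|\,|I'|^\beta$ for all intervals with lengths $0<|I'|\le|I|\le1$.

For $B>1$, the second requirement says that $(x,z)$ has a bounded density.

**Definition 2** We consider three nested classes of models.

- $\mathcal P_1$ consists of the models satisfying Assumptions 1 and 4–6.
- $\mathcal P_2\subset\mathcal P_1$ consists of those in which $(\Delta x,\Delta z)$ and $(-\Delta x,-\Delta z)$ have the same distribution given $x^*$.
- $\mathcal P_{\rm Lip}\subset\mathcal P_2$ consists of those in which, over the range of (3),
$$\left|\partial_\nu^k\left(f(t)\Psi_t-f(t_0)\Psi_{t_0}\right)(\nu,\zeta)\right|\le C|t-t_0|\,|\zeta|^{-B-k}.$$
This class is considered only for $s\le2$.

The orders of the bias and of the standard deviation will be

$$b=\begin{cases}H^s+H(h/H)^\rho&\text{in }\mathcal P_\rho,\ \rho=1,2,\\ H^s&\text{in }\mathcal P_{\rm Lip},\end{cases}\qquad\qquad v=(nHh^\gamma)^{-1/2}.$$

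**Lemma 1** *There is $c_0\in(0,1/C]$, depending only on $C,B,s,p,K,L$, such that the following hold in each class whenever $H\le c_0$ and $h\le c_0H$.*

*(a) All eigenvalues of $\Gamma$ are positive and $\asymp Hh^B$.*

*(b) $|E\hat S|\preceq Hh^B\,b$.*

*(c) $E[|W|^k(1+|U|)^N]\preceq Hh^\beta$ for any fixed $k\ge1$ and $N\ge0$.*

## 3.3 Rate of Convergence in Probability

Define

$$r_n=n^{-s/(2s+1+\gamma\theta)},\qquad\theta=\begin{cases}1+\max\{s-1,0\}/\rho&\text{in }\mathcal P_\rho,\\ 1&\text{in }\mathcal P_{\rm Lip}.\end{cases}$$

**Theorem 2** *In each of the three classes, the choice $H=n^{-1/(2s+1+\gamma\theta)}$ and $h=c_0H^\theta$ gives $\hat g-g(t_0)=O_p(r_n)$, uniformly over the class.*

**Theorem 3** *Let $C$ be large enough, depending on $B$ and $s$, and let $\mathcal P$ be any of the three classes. There is $c>0$ such that, for all large $n$ and every estimator $T_n$,*

$$\sup_{\mathcal P}P\left(|T_n-g(t_0)|\ge c\,r_n\right)\ge1/4 .$$

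*When $\theta=1$, this holds already in a submodel where $f$ is known and the errors are independent of $x^*$ with a fixed, known distribution.*

For $s\le1$ in $\mathcal P_1$, and for $s\le2$ in $\mathcal P_{\rm Lip}$, unknown nonclassical errors are therefore no harder than the least favorable known classical errors in the class. This is a worst-case statement. A particular known error distribution may permit a faster rate.

In $\mathcal P_1$ and $\mathcal P_2$ with $B>0$, the exponent changes form at $s=1$. As $s\to\infty$, it tends to $1/(2+\gamma/\rho)$ rather than $1/2$. The proof shows why: a small displacement of $x^*$ can be absorbed into the errors of all but the most precise individuals.

## 3.4 Asymptotic Normality

**Assumption 7** $\operatorname{Var}(y|x,z)\ge1/C$, and $P(u\in I,\,|w|\le a)\ge|I|\,a^\beta/C$ for all intervals $I\subset I_0$ and all $0<a\le|I|$.

The usual heteroskedasticity-robust variance estimate is

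$$\widehat{se}^{\,2}=\frac1{n^2}\sum_j\left(\iota'\hat\Gamma^{-1}R_j\right)^2W_j^2\,(y_j-R_j'\hat\alpha)^2 .$$

**Theorem 4** *Consider a model in any of the three classes that satisfies Assumption 7. If $H\to0$, $h\le c_0H$, $v\to0$ and $b/v\to0$, then $\widehat{se}$ is of exact order $v$ in probability and*

$$(\hat g-g(t_0))/\widehat{se}\xrightarrow{d}N(0,1).$$

## 3.5 Bandwidth Selection

The following rule uses $p$ and $\rho$, but not $s$, $B$ or $C$. Let $\Lambda=\ln n$, and let $\mathcal D$ be the set of powers of $1/2$ in $[1/n,1/\Lambda]$.

1. For $\varepsilon,H\in\mathcal D$, set $h=H\min\{1/\Lambda,(\varepsilon/H)^{1/\rho}\}$ and $\bar W_j=|W_j|(1+|U_j|)^{2p}$. Compute
$$\hat N=\Big(1+\sum_j\bar W_j^2\Big)^{1/2},\qquad\hat v=\Lambda\|\hat\Gamma^{-1}\|\hat N/n,$$
with $\hat v=\infty$ if $\hat\Gamma$ is singular.
2. Call $\varepsilon$ *feasible* if $\hat v\le\varepsilon$ for some $H\in\mathcal D$. Let $\hat g_\varepsilon$ be the estimator at the smallest such $H$.
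3. Let $\hat\varepsilon$ be the smallest feasible $\varepsilon$ such that $|\hat g_\varepsilon-\hat g_{\varepsilon'}|\le\Lambda\varepsilon'$ for all feasible $\varepsilon'\ge\varepsilon$. Report $\hat g_{\hat\varepsilon}$, or zero if no value is feasible.

**Theorem 5** *Uniformly over the models in $\mathcal P_\rho$ with $E[e^{|y|/C}|x,z]\le C$,*

$$\hat g_{\hat\varepsilon}-g(t_0)=O_p\left(r_n(\ln n)^3\right).$$

# 4 Examples

In each example we maintain Assumptions 1 and 4 and the moment bound on $y$.

**Example 1: Heteroskedastic Laplace errors.** Let the errors be independent Laplace variables given $x^*$ and two individual scales $\sigma_x,\sigma_z$. The scales lie in a compact subset of $(0,\infty)$ and may depend arbitrarily on $x^*$ and on each other. Then

$$\Psi_t(\nu,\zeta)=E\left[\frac1{(1+\sigma_x^2(\zeta+\nu/2)^2)(1+\sigma_z^2(\zeta-\nu/2)^2)}\,\middle|\,x^*=t\right].$$

Since $|\zeta\pm\nu/2|\asymp|\zeta|$ for $|\nu|\le|\zeta|$, Assumption 5 holds with $B=4$. Assumption 6 holds because the error densities are bounded.

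This covers the third simulation design of Schennach (2004), which has a normal regressor and a Lipschitz $g$. Her rate there is $(\ln n)^{-1/2}$ and ours is $n^{-1/10}$. When the errors are independent of each other and of $x^*$, symmetric and identically distributed, the method of Delaigle, Hall & Meister (2008) also gives polynomial rates. Ours survives arbitrary heteroskedasticity in both errors.

The Laplace form plays no role. Let the two errors be iid given an individual characteristic function $\psi$. Suppose that, uniformly for large $|\zeta|$, we have $|\psi(\zeta)|\asymp|\zeta|^{-B/2}$ and $|\psi^{(k)}(\zeta)|\preceq|\zeta|^{-B/2-k}$ for $k\le J$, where $B>2$. The same argument applies, and (4) follows from $\Psi_t(0,\zeta)=E[|\psi(\zeta)|^2|x^*=t]$. This includes skewed errors with nonzero mean.

**Example 2: Correlated normal errors of varying precision.** Let the errors be normal with mean zero and individual covariance matrix $\sigma^2\Sigma$. The eigenvalues of $\Sigma$ lie in a compact subset of $(0,\infty)$, and $P(\sigma\le a|x^*)\asymp a^B$ for $a\le1$, with $B>0$ and $B\neq1$. The correlation is unknown, may have either sign, and may depend on $x^*$.

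For some $c>0$,

$$|\partial_\nu^k\Psi_t|\preceq E[\sigma^ke^{-c\sigma^2\zeta^2}|x^*=t]\preceq|\zeta|^{-B-k}.$$

Restricting to $\sigma\le1/|\zeta|$ gives (4). Summing over dyadic ranges of $\sigma$ bounds the density of $(u,w)$ by a multiple of

$$\int_0^\infty\min\{a^B,1\}\,a^{-2}e^{-cw^2/a^2}da\preceq1+|w|^{\beta-1},$$

which gives Assumption 6.

If $\sigma^2$ is exponential and $\Sigma$ is fixed, each error is marginally Laplace and $B=2$. When $\theta=1$ the rate is $n^{-s/(2s+4)}$. This is faster than the optimal rate $n^{-s/(2s+5)}$ of Fan & Truong (1993) for one measurement with a known classical Laplace error.

**Example 3: Some exact reports.** Let both reports be exact with a conditional probability that is bounded away from zero. Otherwise let the errors be jointly normal, with bounded means and with covariance eigenvalues in a compact subset of $(0,\infty)$. Then $\Psi_t$ is a constant plus a rapidly decaying term, and $u$ has a bounded density. The assumptions hold with $B=0$, and $r_n$ is the error-free rate $n^{-s/(2s+1)}$.

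**Table 1: Rates given by Theorem 2.**

| Errors | $B$ | $s=1$, class $\mathcal P_1$ | $s=2$, class $\mathcal P_{\rm Lip}$ |
|---|---|---|---|
| Conditionally independent Laplace | 4 | $n^{-1/10}$ | $n^{-1/6}$ |
| Normal with a common exponential variance | 2 | $n^{-1/6}$ | $n^{-1/4}$ |
| Some exact reports | 0 | $n^{-1/3}$ | $n^{-2/5}$ |

# 5 Conclusion

When errors are singular at zero and smooth elsewhere, agreement between two reports in excess of chance isolates the individuals whose reports are accurate. This identifies the regression function without independence from the regressor and without completeness. When the singularity has polynomial order, a reweighted local polynomial regression is rate optimal in the classes we consider. Our results are asymptotic and pointwise, and we have not studied finite-sample performance. Allowing an unknown drift between the measurements is a natural next step.

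# A Proofs

**Proof of Theorem 1.** (i) Let $N_T$ be the integral defining $\|\chi Q\|_m^2$, restricted to $|\zeta|\le T$. Assumption 1 allows $y$ to be replaced by $g(x^*)$ in $M_y$. Conditioning on $(x^*,Q)$ and using Assumption 2 gives

$$M_1(\chi,T)=E[N_T],\qquad M_y(\chi,T)=E[g(x^*)N_T].$$

Let $\omega_\delta$ be the supremum of $|g(t)-g(t_0)|$ over $t$ within distance $\delta$ of $\operatorname{supp}\chi$. Since $0\le N_T\le\|\chi Q\|_m^2$, Assumption 3 yields

$$|M_y-g(t_0)M_1|\le\omega_\delta M_1+C_\delta,$$

where $C_\delta<\infty$ does not depend on $T$. Divide by $M_1$, let $T\to\infty$, and then let $\delta\to0$.

(ii) If (1) fails, monotone convergence gives a cutoff $\chi_0$ with $\chi_0(t_0)\ne0$ and $E\|\chi_0Q\|_m^2<\infty$. As $g$ is bounded near $\operatorname{supp}\chi_0$, Assumption 3 gives

$$E[(1+|g(x^*)|)\|\chi_0Q\|_m^2]<\infty. \tag{5}$$

Choose $a>0$ so that $\chi_0$ has no zero on $[t_0-3a,t_0+3a]$ and this interval lies in the support of $x^*$. Let $I=(t_0-a,t_0+a)$ and $t_1\in I$. Take an increasing homeomorphism $\Theta$ of $\mathbb R$ that is the identity outside $I$ and has $\Theta(t_1)=t_0$.

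Keep $(y,x,z,Q)$ unchanged, and set $\tilde x^*=\Theta(x^*)$ and $\tilde g=g\circ\Theta^{-1}$. Assumptions 1 and 2 still hold, and $\tilde g(t_0)=g(t_1)$.

To verify Assumption 3, let $\chi_1$ be a cutoff equal to one on $[t_0-2a,t_0+2a]$ and supported in $(t_0-3a,t_0+3a)$. Write any cutoff as

$$\chi=(\chi\chi_1/\chi_0)\,\chi_0+\chi(1-\chi_1).$$

Multiplication by a cutoff is bounded in every Sobolev norm, so (5) controls the first term. For the second, suppose $\operatorname{dist}(\tilde x^*,\operatorname{supp}\chi)>\delta$. Either $x^*=\tilde x^*$ or $x^*\in I$. In both cases the distance from $x^*$ to the support of $\chi(1-\chi_1)$ exceeds $\min\{\delta,a\}$. Assumption 3 for the original model then applies, since $\tilde g(\tilde x^*)=g(x^*)$. ∎

The next lemma says that, under the weight $L(w/h)$, the average report can be treated as the true regressor. Write $\tau=(t-t_0)/H$, $E_t=E[\,\cdot\,|x^*=t]$ and

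$$A_t(\xi)=E_t\left[e^{i\xi\eta/H}L(w/h)\right]=\int\lambda(\zeta)\,\Psi_t(\xi/H,\zeta/h)\,d\zeta .$$

**Lemma 2** *In $\mathcal P_\rho$, let $h\le H\le1/C$, and let $G(a)=a^kK(a)$ for a fixed integer $k\ge0$. Then*

$$\left|E_t[G(U)L(w/h)]-A_t(0)G(\tau)\right|\preceq h^B(h/H)^\rho(1+|\tau|)^{-J}.$$

*Moreover $A_t(0)$ is real, $|A_t(0)|\preceq h^B$ for all $t$, and $A_t(0)\succeq h^B$ for $t\in I_0$.*

**Proof.** We have $G(a)=\int\check G(\xi)e^{i\xi a}d\xi$, where $\check G=i^k\kappa^{(k)}$ is smooth and supported in $[-1,1]$. Given $x^*=t$, we have $U=\tau+\eta/H$, so

$$E_t[G(U)L(w/h)]=\int\check G(\xi)A_t(\xi)e^{i\xi\tau}d\xi. \tag{6}$$

If $|\xi|\le1\le|\zeta|$, then $|\xi/H|\le|\zeta/h|$ and $|\zeta/h|\ge C$. Hence (3) gives

$$|A_t^{(j)}(\xi)|\preceq h^B(h/H)^j,\qquad|\xi|\le1,\quad0\le j\le J.$$

It follows that $A_t-A_t(0)$ and its first $J$ derivatives are bounded on $[-1,1]$ by a multiple of $h^B(h/H)$. In $\mathcal P_2$ the function $A_t$ is even, because $L$ is. Then $A_t'(0)=0$, and the bound improves to $h^B(h/H)^2$.

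The difference to be bounded is $\int\check G(\xi)(A_t(\xi)-A_t(0))e^{i\xi\tau}d\xi$. Bound it directly when $|\tau|\le1$, and integrate by parts $J$ times otherwise. Finally, $A_t(0)$ is real because $L$ is, and its lower bound follows from (4). ∎

**Proof of Lemma 1.** (a) Let $R(\tau)=(1,\tau,\dots,\tau^p)'$. Integrating Lemma 2 against $f$ gives

$$\Gamma=H\int f(t)A_t(0)K(\tau)R(\tau)R(\tau)'d\tau+O\left(Hh^B\cdot h/H\right).$$

This gives the upper bound. On $\{t\in I_0\}$, which contains $\{|\tau|\le1\}$, the integrand is positive semidefinite. That region contributes a matrix whose smallest eigenvalue is $\succeq Hh^B$. The region $|\tau|>1/(CH)$ contributes $O(H^2h^B)$, since $K$ decays faster than any power. Taking $c_0$ small proves (a).

(b) Let $G(a)=a^jK(a)$ with $j\le p$, and let $d_k=g^{(k)}(t_0)/k!$. By Assumption 1,

$$E_t[G(U)L(w/h)e]=(g(t)-\bar g(t))\,E_t[G(U)L(w/h)]+\sum_{k=1}^{\ell}d_kH^kE_t[(\tau^k-U^k)G(U)L(w/h)]. \tag{7}$$

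Since $|g(t)-\bar g(t)|\preceq H^s|\tau|^s$, Lemma 2 bounds the first term by a multiple of $h^BH^s(1+|\tau|)^{s-J}$.

In the $k$th summand, apply Lemma 2 to $G(a)$ and to $a^kG(a)$. The two leading terms both equal $A_t(0)\tau^kG(\tau)$ and cancel. What remains is at most a multiple of $h^BH^k(h/H)^\rho(1+|\tau|)^{k-J}$. Integrating against $f(t)dt\le CH\,d\tau$ and using $J>s+1$ proves (b) in $\mathcal P_\rho$.

In $\mathcal P_{\rm Lip}$ the sum in (7) is empty if $s\le1$. If $1<s\le2$, it has one term and $J=4$. Applying (6) to $G(a)$ and $aG(a)$, and integrating by parts, gives

$$f(t)\,E_t[(\tau-U)G(U)L(w/h)]=i\int\check G(\xi)\,f(t)A_t'(\xi)\,e^{i\xi\tau}d\xi .$$

Replace $f(t)A_t'$ by $f(t_0)A_{t_0}'$. By the Lipschitz condition and three integrations by parts, the change is at most a multiple of $h^BH|\tau|(1+|\tau|)^{-3}$. After the replacement, Fourier inversion shows that the integral over $\tau$ is $2\pi i\,\check G(0)f(t_0)A_{t_0}'(0)=0$. The sum in (7) therefore contributes $O(Hh^B\cdot H^2)$, and $H^2\le H^s$.

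(c) Partition the range of $(U,w/h)$ into unit squares. Each has probability at most $CHh^\beta$ by Assumption 6. The suprema of $|W|^k(1+|U|)^N$ over the squares are summable, because $K$ and $L$ decay faster than any power. ∎

**Proof of Theorem 2.** We have $|e|\preceq|y|+(1+|U|)^\ell$. By Assumption 6 and Lemma 1(c), each entry of $\hat\Gamma$ and $\hat S$ has standard deviation at most a multiple of

$$(Hh^\beta/n)^{1/2}=Hh^Bv .$$

If $v\to0$, Chebyshev's inequality and Lemma 1(a) give $\|\hat\Gamma^{-1}\|\preceq(Hh^B)^{-1}$ with probability tending to one. Equation (2) and Lemma 1(b) then give, uniformly over the class,

$$\hat\alpha-\alpha=O_p(b+v). \tag{8}$$

For the stated bandwidths, $b\asymp v\asymp H^s=r_n$. ∎

**Proof of Theorem 3.** Translate so that $t_0=0$, and let $H=n^{-1/(2s+1+\gamma\theta)}$. We construct two models that are hard to distinguish but whose values of $g(0)$ differ by a multiple of $H^s$. Constants in this proof depend only on $B$, $s$ and the fixed functions used below. A threshold $h\to0$ is specified in Steps 3 and 4.

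*Step 1: Common ingredients.* Let $\varphi=K/\int K$. This is a symmetric, rapidly decreasing density whose characteristic function $\psi$ is smooth and supported in $[-1,1]$. Let $\varphi_\sigma=\varphi(\cdot/\sigma)/\sigma$. Let $\bar\varphi$ be the convolution of $\varphi$ with the Cauchy density, so that $\bar\varphi(a)\succeq(1+a^2)^{-1}$.

Generate a pair $(\epsilon_x,\epsilon_z)$ as follows.

- With probability $1/2$, its components are iid with density $\bar\varphi$.
- Otherwise, draw $\sigma$ with $P(\sigma\le a)=a^B$ for $0<a\le1$, and let the components be iid with density $\varphi_\sigma$. If $B=0$, then $\sigma=0$ and both components are zero.

By *the noise* we mean this pair, together with the case that occurred and $\sigma$. Let $F$ be the event that the second case occurs with $\sigma\le h$. Then $P(F)=h^B/2$.

For $|\zeta|\ge1$, the contributions of $F$ and $F^c$ to $E\,e^{i\nu(\epsilon_x+\epsilon_z)/2+i\zeta(\epsilon_x-\epsilon_z)}$ are

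$$\Psi^{F}(\nu,\zeta)=\tfrac12E\left[\psi(\sigma(\zeta+\nu/2))\,\psi(\sigma(\zeta-\nu/2))\,1\{\sigma\le h\}\right]$$

and the same expression with $\sigma>h$, denoted $\Psi^{F^c}$. The first case contributes nothing, and the integrand vanishes unless $\sigma<1/|\zeta|$. Each derivative in $\nu$ brings a factor $\sigma$. Consequently:

- both functions satisfy (3);
- at $\nu=0$ both are nonnegative, and their sum satisfies (4);
- $\Psi^{F^c}=0$ for $|\zeta|\ge1/h$.

Let $f_0$ be a smooth positive density that is constant on $[-1,1]$ and proportional to $t^{-2}$ for $|t|\ge2$. In every model below,

$$(x,z)=(V+\epsilon_x,\,V+\epsilon_z),$$

where $V$ is independent of the noise given $1_F$. It has density $f_0$ given $F$, and a density between $f_0/2$ and $3f_0/2$ given $F^c$. In model $i\in\{0,1\}$, the outcome is $y=\pm1$. Its mean given all other variables is $g_i(x^*)$, where $|g_i|\le1/2$.

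Assumption 6 holds because, for $B\ne1$,

$$P(u\in I,\,w\in I')\preceq|I|\left(|I'|+E\min\{1,|I'|/\sigma\}\right)\preceq|I|\,|I'|^\beta .$$

*Step 2: A bound on the divergence.* Let $\Delta=g_1-g_0$, and let $\mu_i=E[y|x,z]$ in model $i$. Suppose that the two models give $(x,z)$ the same distribution and that

$$\mu_1-\mu_0=E[\Delta(V)1_F\,|\,x,z]. \tag{9}$$

The chi-square divergence for one observation is $E[(\mu_1-\mu_0)^2/(1-\mu_0^2)]$, and $|\mu_0|\le1/2$. We claim that

$$E(\mu_1-\mu_0)^2\preceq h^\gamma\int\Delta^2. \tag{10}$$

If $B<1$, Jensen's inequality gives the bound $P(F)\int\Delta^2f_0$, which proves (10).

If $B>1$, the first noise case ensures that $(x,z)$ has a density $f_{xz}\succeq(1+x^2)^{-1}(1+z^2)^{-1}$. By (9), with the expectation taken over $\sigma$,

$$(\mu_1-\mu_0)f_{xz}=\tfrac12E[N_\sigma1\{\sigma\le h\}],\qquad N_\sigma(x,z)=\int\Delta(t)f_0(t)\varphi_\sigma(x-t)\varphi_\sigma(z-t)\,dt .$$

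The Cauchy–Schwarz inequality gives

$$N_\sigma^2\preceq\sigma^{-1}\int\Delta(t)^2f_0(t)^2\varphi_\sigma(x-t)\varphi_\sigma(z-t)\,dt .$$

Also $\int(1+x^2)\varphi_\sigma(x-t)dx\preceq1+t^2\preceq1/f_0(t)$. Hence $\iint N_\sigma^2/f_{xz}\preceq\sigma^{-1}\int\Delta^2$. By Minkowski's inequality,

$$E(\mu_1-\mu_0)^2\preceq\left(E[\sigma^{-1/2}1\{\sigma\le h\}]\right)^2\int\Delta^2\preceq h^{2B-1}\int\Delta^2 .$$

This proves (10).

In the next two steps we obtain (9) with $h\asymp H^\theta$ and, for a small constant $c_1>0$,

$$|\Delta(0)|\succeq c_1H^s,\qquad\int\Delta^2\preceq c_1^2H^{2s+1},\qquad\sup|\Delta^{(k)}|\preceq c_1H^{s-k}\quad(k\le\ell+1). \tag{11}$$

The last bounds give the Hölder condition in Assumption 4: use $k=\ell+1$ when $|t-t'|\le H$, and $k=\ell$ otherwise.

*Step 3: The case $\theta=1$.* Let $x^*=V$ have density $f_0$ and be independent of the noise. Put

$$g_0=0,\qquad g_1(t)=c_1H^sL(t/H)/f_0(t),\qquad h=2H .$$

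Then (11) holds, because $L(0)=1$ and $L$ and its derivatives decay rapidly. Since $f_0$ is Lipschitz and $\Psi_t$ does not depend on $t$, both models satisfy all the conditions of Definition 2. Neither $f_0$ nor the error distribution depends on $n$.

For $\sigma>h$, the function $t\mapsto\varphi_\sigma(x-t)\varphi_\sigma(z-t)$ has its Fourier transform supported in $[-1/H,1/H]$. The same is true with $\bar\varphi$ in place of $\varphi_\sigma$ once $H\le1/2$. The transform of $\Delta f_0=c_1H^sL(\cdot/H)$ vanishes on that interval. By Parseval's identity, $E[\Delta(V)1_{F^c}|x,z]=0$, which is (9).

*Step 4: The class $\mathcal P_\rho$ with $s>1$.* Let $h=H^\theta$ and $\delta=h/H$. Then $\delta\to0$ and $H\delta^\rho=H^s$. Fix a cutoff $\omega$ supported in $[-1,1]$, with $0\le\omega\le1/2$ and $\omega(0)=\omega'(0)=1/4$. Let $\xi=1$ if $\rho=1$, and let $\xi$ be an independent fair sign if $\rho=2$.

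Independently of the noise, draw $X$ from $f_0$. Set $X'=X+h\xi$ with probability $\omega(X/H)$, and $X'=X$ otherwise. Let $V=X$ on $F$ and $V=X'$ on $F^c$. For $H\le1/2$ and $\tau=t/H$, the density of $X'$ is $f_0(t)D(\tau)$, where

$$D(\tau)=1-\omega(\tau)+E\,\omega(\tau-\delta\xi)\in[1/2,3/2].$$

Let $g_0$ be $c_1$ times a fixed cutoff that equals $t$ on $[-1,1]$. Define

$$g_1(t)=E[g_0(X)|X'=t]=g_0(t)-c_1h\,\frac{E[\xi\,\omega(\tau-\delta\xi)]}{D(\tau)} .$$

The expectation in the numerator equals $\omega(\tau-\delta)$ if $\rho=1$. It equals $-\frac\delta2\int_{-1}^1\omega'(\tau+\delta a)\,da$ if $\rho=2$. Thus $\Delta(t)=c_1H^s\Omega_\delta(t/H)$, where $\Omega_\delta$ is supported in $[-2,2]$, has derivatives bounded uniformly in $\delta$, and satisfies $|\Omega_\delta(0)|\to1/4$. This gives (11).

In model 0 the true regressor is $X$. In model 1 it is $V$. The measurements are the same in both, and

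$$\mu_1-\mu_0=E[g_1(V)-g_0(X)\,|\,x,z].$$

On $F^c$, the variable $g_1(V)-g_0(X)$ has mean zero given $X'$ and the noise, and these determine $(x,z)$ there. On $F$ it equals $\Delta(V)$. This proves (9).

It remains to check that both models lie in $\mathcal P_\rho$. In model 0 the regressor has density $f_0$ and

$$\Psi_t=\Psi^F+\Psi^{F^c}\left(1-\omega(\tau)+\omega(\tau)Ee^{i\nu h\xi}\right).$$

The last factor equals one at $\nu=0$. Its $k$th derivative is bounded by $h^k$, which is at most $|\zeta|^{-k}$ wherever $\Psi^{F^c}\neq0$. So Assumption 5 holds.

In model 1 the regressor has density $f_0\bar D$, where $\bar D=P(F)+P(F^c)D(\tau)\in[1/2,3/2]$, and

$$\Psi_t=\left(\Psi^F+D(\tau)\Psi^{F^c}\right)/\bar D .$$

Assumptions 4 and 5 again hold. If $\rho=2$, the errors are conditionally symmetric in both models.

*Step 5: Conclusion.* By (10) and (11), the chi-square divergence for one observation is $\preceq c_1^2H^{2s+1+\gamma\theta}=c_1^2/n$. If that divergence is $d$, the total variation distance between the two samples is at most $\frac12\{(1+d)^n-1\}^{1/2}$. This is at most $1/2$ when $c_1$ is small. Every estimator therefore errs by at least $|\Delta(0)|/2\succeq c_1r_n$, with probability at least $1/4$, in one of the two models. ∎

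**Proof of Theorem 4.** Let $q=\Gamma^{-1}\iota$, $\hat q=\hat\Gamma^{-1}\iota$ and $Z_j=W_j(q'R_j)e_j$. By Lemma 1(a), $|q|\asymp(Hh^B)^{-1}$. The proof of Theorem 2 gives $|\hat q-q|=o_p(|q|)$ and $|\hat S|=O_p(Hh^Bv)$. Hence

$$\hat g-g(t_0)=\frac1n\sum_jZ_j+o_p(v),\qquad|EZ|\preceq b=o(v).$$

By compactness of the unit sphere, there is $c_2>0$, independent of $q$, such that $|q'R(\tau)|K(\tau)\ge c_2|q|$ on some subinterval of $[-1,1]$ of length $c_2$. Shrinking $c_2$, we also have $L\ge1/2$ on $[-c_2,c_2]$. Since $E[e^2|x,z]\ge1/C$, Assumption 7 gives $EZ^2\succeq|q|^2Hh^\beta$. Lemma 1(c) supplies upper bounds, so

$$EZ^2\asymp|q|^2Hh^\beta\asymp nv^2,\qquad EZ^4\preceq|q|^4Hh^\beta .$$

It follows that $\operatorname{Var}Z/EZ^2\to1$ and

$$\frac{EZ^4}{n(EZ^2)^2}\preceq\frac1{nHh^\beta}\le v^2\to0 .$$

By Lyapunov's theorem, $(\hat g-g(t_0))/(EZ^2/n)^{1/2}\xrightarrow{d}N(0,1)$.

Finally, $\widehat{se}^{\,2}=\hat q'\hat\Sigma\hat q/n$, where

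$$\hat\Sigma=\frac1n\sum_jW_j^2R_jR_j'\left(e_j-R_j'(\hat\alpha-\alpha)\right)^2 .$$

By (8), Lemma 1(c) and Markov's inequality, the terms involving $\hat\alpha-\alpha$ are $o_p(Hh^\beta)$. The entries of the remaining average have variance $\preceq Hh^\beta/n=o((Hh^\beta)^2)$. Thus $\hat\Sigma=E[W^2RR'e^2]+o_p(Hh^\beta)$, and $n\,\widehat{se}^{\,2}/EZ^2\xrightarrow{p}1$. ∎

**Proof of Theorem 5.** For large $n$, all the bandwidths considered satisfy the conditions of Lemma 1.

The variable $\bar W$ is bounded. Let $Z$ be $\bar W^2$, an entry of $WRR'$, or an entry of $WRe$. Then $|Z|\preceq\bar W(1+|y|)$, so $E|Z|^k\le k!\,C_1^kE\bar W^2$ for all $k\ge2$ and some constant $C_1$. Bernstein's inequality (Boucheron, Lugosi & Massart (2013), Theorem 2.10) gives, with probability $1-O(1/n)$,

$$\Big|\sum_j(Z_j-EZ)\Big|\preceq(n\Lambda E\bar W^2)^{1/2}+\Lambda .$$

There are $O(\Lambda^2)$ pairs $(\varepsilon,H)$, so these bounds hold simultaneously with probability tending to one. We work on that event. Taking $Z=\bar W^2$ shows that $\hat N^2+\Lambda\asymp nE\bar W^2+\Lambda$. Consequently,

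$$\|\hat\Gamma-\Gamma\|+|\hat S-E\hat S|\preceq\Lambda\hat N/n. \tag{12}$$

Suppose first that $\hat v\le\varepsilon$. Since $\varepsilon\le1/\Lambda$, (12) gives $\|\hat\Gamma^{-1}\|\,\|\hat\Gamma-\Gamma\|\le1/2$ for large $n$. The identity $\hat\Gamma^{-1}=\Gamma^{-1}+\hat\Gamma^{-1}(\Gamma-\hat\Gamma)\Gamma^{-1}$ then gives $\|\hat\Gamma^{-1}\|\preceq(Hh^B)^{-1}$. Using (2), (12), Lemma 1(b) and $H(h/H)^\rho\le\varepsilon$, we obtain

$$|\hat g-g(t_0)|\preceq\varepsilon+H^s. \tag{13}$$

Suppose next that $\Lambda v\to0$. Then $nHh^\beta\ge v^{-2}\ge\Lambda$, so Lemma 1(c) gives $\Lambda\hat N/n\preceq Hh^B\Lambda v$. By (12) and Lemma 1(a),

$$\hat v\preceq\Lambda v. \tag{14}$$

Now choose $H_*,\varepsilon_*\in\mathcal D$ with

$$H_*\asymp(\Lambda^{\gamma+3}/n)^{1/(2s+1+\gamma\theta)},\qquad\varepsilon_*\asymp H_*^s .$$

For every $\varepsilon\ge\varepsilon_*$ in $\mathcal D$, the pair $(\varepsilon,H_*)$ has $h\succeq H_*^\theta/\Lambda$, and hence $\Lambda v\preceq\Lambda^{-1/2}\varepsilon_*$. By (14), for large $n$ every such $\varepsilon$ is feasible and selects a bandwidth $H\le H_*$. By (13), $|\hat g_\varepsilon-g(t_0)|\preceq\varepsilon$.

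Thus $\varepsilon_*$ passes the comparison in the third step of the rule, so $\hat\varepsilon\le\varepsilon_*$. Therefore

$$|\hat g_{\hat\varepsilon}-g(t_0)|\le\Lambda\varepsilon_*+|\hat g_{\varepsilon_*}-g(t_0)|\preceq\Lambda\varepsilon_* .$$

Since $\theta\ge s/2$, we have $(\gamma+3)s\le2(2s+1+\gamma\theta)$, and so $\varepsilon_*\preceq\Lambda^2r_n$. ∎
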